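\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\N}{\mathbb N}\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\Ch}{\widehat{\mathbb C}}
\newcommand{\cP}{\mathcal P}\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}\newcommand{\cD}{\mathcal D}
\newcommand{\BC}{\mathrm{BC}}\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Res}{Res}\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\re}{Re}
\renewcommand{\epsilon}{\varepsilon}\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}

\begin{document}
\title[Grace--Walsh--Szeg\H{o} for several functions]
{No circle separates the Wronskian zeros\\ of two apolar spaces of polynomials,\\
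and the Grace--Walsh--Szeg\H{o} theorem\\ extends to several functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Grace--Walsh--Szeg\H{o} coincidence theorem, a complex counterpart of the
Chebyshev--Hoeffding theorem on Bernoulli convolutions, is extended from one
function to several. Suppose that $k\le n$ symmetric multiaffine functions of
$n$ variables have a common zero with all coordinates in a circular region $A$
of the Riemann sphere. Then they have one with $n-k+1$ coordinates equal to a
single point of $A$, the others being unrestricted. They also have one with all
coordinates in $A$ and at most $3k-2$ different values. Both numbers are
optimal, the second for $n\ge 3k-2$.

The first claim is a case of an apolarity theorem for linear spaces: If
$U\subseteq V$ are nonzero proper subspaces of the polynomials of degree at most
$n$, then no circle separates the zeros of the Wronskian of $U$ from those of the
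Wronskian of $V$, zeros at infinity included. Grace's theorem is the case of a
line in a hyperplane. The proof uses the description, due to Mukhin, Tarasov and
Varchenko, of the eigenvectors of the Gaudin model.
\end{abstract}
\maketitle

\section{Introduction and results}

A function of $n$ variables is \emph{symmetric and multiaffine} if it has the form
\begin{equation}\label{Eq:f}
 f(x)=\sum_{i=0}^n b_iE_i(x),
\end{equation}
with constants $b_i$ and the elementary symmetric functions $E_i$. In two
classical settings, questions about such functions can be reduced to points $x$
with many equal coordinates.

The first setting is real. Let $\BC_x$ denote the Bernoulli convolution with
success probabilities $x\in[0,1]^n$, and $\BC_x\,g$ the expectation under it of a
function $g:\{0,\ldots,n\}\to\R$. The maps $x\mapsto\BC_x\,g$ are precisely the
functions~\eqref{Eq:f} with real coefficients. Mattner (2022) proved that their
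extreme values, given $E_1(x),\ldots,E_r(x)$ or equivalently the first $r$ moments
of $\BC_x$, are attained at points with at most $r$ coordinate values besides $0$
and $1$. The case $r=1$ goes back to Chebyshev and to Hoeffding (1956).

The second setting is complex. By the coincidence theorem of Grace (1902), Walsh
(1922) and Szeg\H{o} (1922), if $f$ vanishes at a point with all coordinates in a
disc $A$, then $f(z,\ldots,z)=0$ for some $z\in A$. An equivalent statement is
Grace's apolarity theorem. Much of the geometry of polynomials is derived from
it, see Rahman and Schmeisser (2002, Chapter~3), and it is a basic tool in the
work of Borcea and Br\"and\'en (2009) on stable polynomials and of Borcea,
Br\"and\'en and Liggett (2009) on negative dependence.

Mattner's theorem keeps track of several functions at once, while the complex
theorem concerns only one. We determine here what becomes of the latter for $k$
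functions. One may then ask either for many coordinates equal to one point of
$A$, or for few different coordinates, all of them in $A$.
Theorem~\ref{Thm:GWS} answers both questions. We first fix some conventions.

We put $\N_0\coloneqq\{0,1,\ldots\}$ and $\Ch\coloneqq\C\cup\{\infty\}$. A
\emph{circular region} is the image of the open or the closed unit disc under a
M\"obius transformation of $\Ch$. Thus closed half-planes contain $\infty$, and
complements of circular regions are circular regions. We write $\cP_n$ for the
space of complex polynomials of degree at most $n$ in a variable $t$. A nonzero
$p\in\cP_n$ has $n$ zeros in $\Ch$, with $\infty$ counted $n-\deg p$ times. For
$x\in\Ch^n$ let
\[
 \pi_x(t)\coloneqq\prod_{i\,:\,x_i\ne\infty}(t-x_i).
\]
The formula $f(x)=L(\pi_x)$ for $x\in\C^n$ is a bijection between the
functions~\eqref{Eq:f} with complex coefficients and the linear functionals $L$
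on $\cP_n$. We call any $x\in\Ch^n$ with $L(\pi_x)=0$ a \emph{zero} of $f$. The
\emph{Wronskian} of $q_1,\ldots,q_m$ is
$W(q_1,\ldots,q_m)\coloneqq\det\big(q_j^{(i-1)}\big)_{i,j=1}^m$.

\begin{Thm}\label{Thm:GWS}
Let $1\le k\le n$, let $A$ be a circular region, and let $f_1,\ldots,f_k$ be
symmetric multiaffine functions of $n$ variables with a common zero in $A^n$.

\smallskip\noindent{\rm\bf(a)}
There is a common zero $y\in\Ch^n$ with
\[
 y_1=\ldots=y_{n-k+1}\in A .
\]
If $\infty\notin A$, then, equivalently, the Wronskian of the $k$ polynomials
$t\mapsto f_j(t,\ldots,t)$ vanishes somewhere in $A$.

\smallskip\noindent{\rm\bf(b)}
There is a common zero $y\in A^n$ with $\#\{y_1,\ldots,y_n\}\le 3k-2$.

\smallskip\noindent{\rm\bf(c)}
For each $A$, $k$ and $n$, the number $n-k+1$ in {\rm(a)} is the largest one valid
for all such $f_1,\ldots,f_k$. If $n\ge3k-2$, then the number $3k-2$ in {\rm(b)} is
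the smallest one.
\end{Thm}

To prescribe values other than zero, one subtracts constants from the $f_j$. For
$k=1$, each of (a) and (b) is the classical theorem. For $k\ge2$ and $n\ge 3k-2$,
part (c) shows that the last $k-1$ coordinates in (a) cannot in general be kept
in $A$.

Part (a) gives a test in one variable for the absence of common zeros in $A^n$.
It is the deeper part, and follows from a theorem about arbitrary pairs of nested
spaces. For a nonzero finite-dimensional space $V$ of rational functions, let
$W_V$ be the Wronskian of a basis, which is unique up to a constant factor. If
$V\subseteq\cP_n$ has dimension $m$, we regard $W_V$ as an element of
$\cP_{m(n+1-m)}$, and write $Z(V)\subseteq\Ch$ for the set of its zeros. Two
polynomials $p,q\in\cP_n$ are \emph{apolar} if the number
\begin{equation}\label{Eq:apolar}
 \sum_{i=0}^n(-1)^ip^{(i)}(\xi)\,q^{(n-i)}(\xi),
\end{equation}
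which does not depend on $\xi\in\C$, is zero.

\begin{Thm}\label{Thm:Wronski}
{\rm\bf(a)}
Let $U\subseteq V$ be nonzero finite-dimensional spaces of complex polynomials,
and assume that there is no $d\in\N_0$ with $U\subseteq\cP_d\subseteq V$. Then the
convex hull of the finite zeros of $W_U$ meets the convex hull of the finite zeros
of $W_V$.

\smallskip\noindent{\rm\bf(b)}
Let $\{0\}\ne U\subseteq V\subsetneq\cP_n$ be linear spaces. Then every circular
region containing one of the sets $Z(U)$ and $Z(V)$ meets the other.

\smallskip\noindent{\rm\bf(c)}
Let $U$ and $U'$ be nonzero subspaces of $\cP_n$, with each $p\in U$ apolar to
each $q\in U'$. Then every circular region containing one of the sets $Z(U)$ and
$Z(U')$ meets the other.
\end{Thm}

Grace's apolarity theorem is (c) with $\dim U=\dim U'=1$. The Gauss--Lucas
theorem is (a) with $U=\spn(p)$, $n=\deg p\ge2$, and
$V=\{q\in\cP_n:q'(z)=0\}$, since then $W_V=(t-z)^{n-1}$. For $\dim U=1$, part (b)
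says that a circular region containing $Z(V)$ contains a zero of \emph{every}
member of $V$. The exception in (a) is needed, because a space
$U\subseteq\cP_d$ can be translated at will without leaving $\cP_d$.

Here is a small example in which $V$ is not a hyperplane. Take $U=\spn(t)$ and
$V=\spn(t,\,t^2+\alpha,\,t^4+\gamma t^3+\beta)$. Then
\[
 W_V=6t^4+2\gamma t^3-12\alpha t^2-6\alpha\gamma t+2\beta,
\]
and the vectors of zeros of these quartics are exactly the $z\in\C^4$ with
$E_1(z)E_2(z)=\frac23E_3(z)$. So (a) says that $E_1E_2-cE_3$ has, for $c=\frac23$,
no zero with all four coordinates in the open right half-plane. This fails for
every $c\in\mathopen]\frac23,6\mathclose[$: the value at $(s,1,1,1)$ is
$3s^2+(12-3c)s+9-c$, which then vanishes for a nonreal $s$, and a rotation moves
both $s$ and $1$ into that half-plane.

Grace's theorem can also be read as saying that a line and a hyperplane with
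separated Wronskian zeros are complementary. That reading does not extend to
other dimensions. For $n\ge3$ and $\omega\coloneqq\exp(2\pi\mathrm i/n)$, the
spaces $(t-1)(t-\omega)\cP_{n-2}$ and $\spn(1,t^n)$ have complementary dimensions
in $\cP_n$, and a circle separates their zero sets $\{1,\omega\}$ and
$\{0,\infty\}$, but both contain $t^n-1$.

For Bernoulli convolutions, Theorem~\ref{Thm:GWS}(a) turns arbitrary given
expectations into information on the unknown success probabilities.

\begin{Cor}\label{Cor:BC}
Let $1\le k\le n$, $0\le a<b\le1$, $x\in[a,b]^n$, and
$g_1,\ldots,g_k:\{0,\ldots,n\}\to\R$. Then the Wronskian of the $k$ polynomials
\[
 t\mapsto\sum_{i=0}^n\binom ni t^i(1-t)^{n-i}g_j(i)-\BC_x\,g_j
\]
vanishes somewhere in the closed disc with diameter $[a,b]$.
\end{Cor}

The closest earlier work known to us concerns Theorem~\ref{Thm:GWS}(b). Debus,
Riener and Schabert (2024) prove a coincidence theorem for several functions on a
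closed half-plane, with $3k+O(1)$ different values. Their coordinates are finite,
whereas ours may be $\infty$ if $\infty\in A$. Eaton, Grundel, G\"urb\"uzbalaban
and Overton (2017) show that the largest modulus of the zeros of a monic
polynomial can be minimised, under $k$ affine constraints, with at most $k-1$
zeros of smaller modulus. Our proof of (b) combines this minimisation with the
perturbation of a squarefree factor, used by Riener (2012) and by Debus et al.,
and adds a uniqueness argument. The matching lower bound in (c) shows that the
factor $3$ is needed, although there are only $2k$ real constraints. We have not
found this lower bound, Theorem~\ref{Thm:GWS}(a) for general $k$, or
Theorem~\ref{Thm:Wronski} for general dimensions in the literature.

The proof of Theorem~\ref{Thm:Wronski} rests on
Lemmas~\ref{Lem:quotient}--\ref{Lem:traceless}. Of these, Lemma~\ref{Lem:MTV} is a
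substantial theorem of Mukhin, Tarasov and Varchenko (2009b), which we only quote.
It attaches an eigenvector of the Gaudin model to each space of polynomials. The
idea of locating such spaces by means of a Hermitian form comes from the proof of
the Shapiro conjecture by the same authors (2009a), and positive semidefinite
operators were used for a related purpose by Karp and Purbhoo (2023). We apply the
quoted theorem to the quotient $V/U$, realised as a space of rational functions.
The zeros $z_b$ of $W_V$ then carry vectors, the zeros $x_a$ of $W_U$ carry dual
vectors, and a residue computation yields
\[
 \sum_{a,b}\frac{\|C_{ab}v\|^2}{x_a-z_b}=0
\]
for a nonzero tensor $v$ and its contractions $C_{ab}v$. This is an equilibrium
condition like the one in the usual proof of the Gauss--Lucas theorem. Parts (b)
and (c) of Theorem~\ref{Thm:GWS} are independent of all this, and rest on
Lemmas~\ref{Lem:radius} and~\ref{Lem:example}.

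\section{Proofs}

We begin with standard facts on Wronskians. Let $Y$ be a space of rational
functions with a basis $y_1,\ldots,y_r$, where $r\ge1$, and put
$\partial\coloneqq\dd/\dd t$. The unique monic differential operator of order $r$
annihilating $Y$ is given by
\begin{equation}\label{Eq:D}
 D_Y\phi=\frac{W(y_1,\ldots,y_r,\phi)}{W(y_1,\ldots,y_r)},\qquad
 D_Y=\partial^r+a_1(Y)\,\partial^{r-1}+a_2(Y)\,\partial^{r-2}+\ldots
\end{equation}
Here $a_1(Y)=-W_Y'/W_Y$, and we put $a_2(Y)\coloneqq0$ if $r=1$.

For $\xi\in\C$, let $O_\xi(Y)\subseteq\Z$ be the set of the orders at $\xi$ of the
nonzero members of $Y$, and let $O_\infty(Y)$ be the set of their degrees. Each
of these sets has $r$ elements $o_1>\ldots>o_r$, and we define
\[
 \lambda^\xi(Y)\coloneqq\big(o_j-(r-j)\big)_{j=1}^r\in\Z^r\quad\text{for }\xi\in\Ch .
\]
This is a nonincreasing vector. We write $|\lambda|\coloneqq\sum_j\lambda_j$, which
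may be negative. If $r$ functions have distinct orders $o_j$ at $\xi\in\C$, then
their Wronskian has the order
\begin{equation}\label{Eq:order}
 \sum_{j=1}^r o_j-\binom r2
\end{equation}
there, since its leading coefficient is a nonzero multiple of a Vandermonde
determinant. The same holds for degrees. So $|\lambda^\xi(Y)|$ is the order of
$W_Y$ at $\xi\in\C$, and $|\lambda^\infty(Y)|$ is its degree. In particular, for
$V\subseteq\cP_n$ of dimension $m\ge1$,
\begin{equation}\label{Eq:Z}
 Z(V)=\{\xi\in\Ch:\text{some nonzero }p\in V
 \text{ has a zero of multiplicity at least $m$ at }\xi\}.
\end{equation}

For $\alpha\delta\ne\beta\gamma$, the substitution
\begin{equation}\label{Eq:Moebius}
 p\mapsto(\gamma t+\delta)^n\,p\Big(\frac{\alpha t+\beta}{\gamma t+\delta}\Big)
\end{equation}
is an automorphism of $\cP_n$. It moves the zeros of $p$, with their
multiplicities, by the inverse M\"obius transformation. By~\eqref{Eq:Z}, it does
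the same to the sets $Z(V)$.

\begin{Lem}\label{Lem:quotient}
Let $\{0\}\ne U\subsetneq V$ be finite-dimensional spaces of polynomials. Then
$Y\coloneqq D_UV$ has dimension $r\coloneqq\dim V-\dim U$, and $W_Y=W_V/W_U$ up to
a constant factor.

\smallskip\noindent{\rm\bf(a)}
If $\xi\in\Ch$, and if $o_1>\ldots>o_r$ are the elements of
$O_\xi(V)\setminus O_\xi(U)$, then
\begin{equation}\label{Eq:weight}
 \lambda^\xi_j(Y)=\#\{i\in\N_0\setminus O_\xi(V):i<o_j\}-\#\{o\in O_\xi(U):o>o_j\}.
\end{equation}

\noindent{\rm\bf(b)}
Let $x_1,\ldots,x_M$ and $z_1,\ldots,z_N$ be the finite zeros of $W_U$ and $W_V$,
listed with multiplicities, and assume $x_a\ne z_b$ for all $a,b$. Then, with
$X\coloneqq\{x_1,\ldots,x_M\}$,
\begin{equation}\label{Eq:res1}
 \sum_{\xi\in X}\Res_\xi a_2(Y)=-\sum_{a=1}^M\sum_{b=1}^N\frac1{x_a-z_b}.
\end{equation}
\end{Lem}

\begin{proof}
The kernel of $D_U$ is $U$, so $\dim Y=r$. The monic operator $D_YD_U$ has order
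$\dim V$ and annihilates $V$, so it equals $D_V$. Comparing coefficients gives
\begin{align}
 a_1(V)&=a_1(Y)+a_1(U),\label{Eq:a1}\\
 a_2(V)&=a_2(Y)+a_1(Y)a_1(U)+a_2(U)+r\,a_1(U)'.\label{Eq:a2}
\end{align}
The claim about $W_Y$ follows from~\eqref{Eq:a1}. Let $\ell\coloneqq\dim U$.

(a) If $p\in V$ has the order $o_j$ at $\xi$, or the degree $o_j$ in case of
$\xi=\infty$, then $D_Up$ has the order or degree $o_j-\ell$, by~\eqref{Eq:D}
and~\eqref{Eq:order}. Hence $\lambda_j^\xi(Y)=o_j-\ell-(r-j)$. Of the $o_j$
integers $0,\ldots,o_j-1$, exactly $r-j$ lie in $O_\xi(V)\setminus O_\xi(U)$,
exactly $\ell-\#\{o\in O_\xi(U):o>o_j\}$ lie in $O_\xi(U)$, and the others lie
outside $O_\xi(V)$. This yields~\eqref{Eq:weight}.

(b) By~\eqref{Eq:a1} and~\eqref{Eq:a2},
\[
 a_2(Y)=a_2(V)-a_1(V)a_1(U)+\big(a_1(U)^2-a_2(U)-r\,a_1(U)'\big).
\]
The function $a_2(V)$ has no pole in $X$. The bracket has all its poles in $X$,
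and it is $O(t^{-2})$ at infinity. To see this for $a_2(U)$ if $\ell\ge2$, take a
basis of $U$ with distinct degrees. Then $\pm a_2(U)W_U$ is the determinant of
its derivatives of the orders in $\{0,\ldots,\ell\}\setminus\{\ell-2\}$, and has
degree at most $\deg W_U-2$. So the residues of the bracket sum to zero. Finally
$a_1(U)=-\sum_a(t-x_a)^{-1}$ and $a_1(V)=-\sum_b(t-z_b)^{-1}$, so that the middle
term gives~\eqref{Eq:res1}.
\end{proof}

We next use some representation theory, for which we refer to Goodman and Wallach
(2009). For a nonincreasing $\lambda\in\Z^r$, let $\Gamma(\lambda)$ be the
irreducible rational representation of $\mathrm{GL}_r(\C)$ with highest weight
$\lambda$. The matrix units $e_{ij}$ of the Lie algebra $\mathfrak{gl}_r$ act on
it. We put
\[
 T^{N,M}\coloneqq(\C^r)^{\otimes N}\otimes\big((\C^r)^*\big)^{\otimes M}.
\]
Then $\Gamma(\lambda)$ embeds into $T^{|\lambda|,0}$ if all $\lambda_j\ge0$, and into
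$T^{0,-|\lambda|}$ if all $\lambda_j\le0$.

Let $Y$ be a space of rational functions of dimension $r\ge1$, and abbreviate
$\lambda^\xi\coloneqq\lambda^\xi(Y)$. Let $\Xi\subseteq\C$ be a nonempty finite set
with $\lambda^\xi=0$ for $\xi\in\C\setminus\Xi$. On
\[
 \Gamma\coloneqq\bigotimes_{\xi\in\Xi}\Gamma(\lambda^\xi),
\]
let $e_{ij}^\xi$ denote the action of $e_{ij}$ in the factor $\xi$, and put
\begin{gather*}
 e_{ij}(t)\coloneqq\sum_{\xi\in\Xi}\frac{e^\xi_{ij}}{t-\xi},\qquad
 \Omega_{\xi\eta}\coloneqq\sum_{i,j=1}^re_{ij}^\xi e_{ji}^\eta
 \quad\text{for }\xi\neq\eta,\\
 \cD\coloneqq\sum_{\sigma}\sgn(\sigma)\,d_{1\sigma(1)}\cdots d_{r\sigma(r)}
 \quad\text{with}\quad d_{ij}\coloneqq\delta_{ij}\partial-e_{ji}(t),
\end{gather*}
where $\sigma$ runs over the permutations of $\{1,\ldots,r\}$. We keep this
notation in the next two lemmas.

\begin{Lem}[Mukhin, Tarasov and Varchenko]\label{Lem:MTV}
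If $Y$ consists of polynomials, then $\Gamma$ contains a highest weight vector
$v\ne0$ of weight $\lambda^\infty$ with
\begin{equation}\label{Eq:eigen}
 \cD(\phi v)=(D_Y\phi)\,v\quad\text{for all rational functions }\phi .
\end{equation}
That is, each coefficient of $\cD$ acts on $v$ as the corresponding coefficient
of $D_Y$.
\end{Lem}

This is proved in Mukhin, Tarasov and Varchenko (2009b). It is the surjectivity
of their bijection between the eigenlines of the Bethe algebra among the highest
weight vectors of weight $\lambda^\infty$ in $\Gamma$, and the monic Fuchsian
operators with polynomial kernel, finite singular points only in $\Xi$, and
exponents given by the $\lambda^\xi$ and $\lambda^\infty$. No genericity or reality
assumption on $\Xi$ is involved.

\begin{Lem}\label{Lem:Gaudin}
Whether or not $Y$ consists of polynomials, $\Gamma$ contains a highest weight
vector $v\ne0$ of weight $\lambda^\infty$ with
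\begin{equation}\label{Eq:res2}
 \big(\Res_\xi a_2(Y)\big)\,v=\sum_{\eta\in\Xi\setminus\{\xi\}}
 \frac{|\lambda^\xi|\,|\lambda^\eta|-\Omega_{\xi\eta}}{\xi-\eta}\,v
 \quad\text{for }\xi\in\Xi .
\end{equation}
\end{Lem}

\begin{proof}
The members of $Y$ have no finite poles outside $\Xi$. So $hY$ consists of
polynomials if $h\coloneqq\prod_{\xi\in\Xi}(t-\xi)^s$ with a large integer $s$.
Passing from $Y$ to $hY$ adds $s$ to each coordinate of $\lambda^\xi$ for
$\xi\in\Xi$, and $s\,\#\Xi$ to each coordinate of $\lambda^\infty$. Each factor of
$\Gamma$ is thereby tensored with $\det^s$, so that $e_{ij}(t)$ becomes
$e_{ij}(t)+\delta_{ij}h'/h$, and $\cD$ becomes $h\cD h^{-1}$. Since also
$D_{hY}=hD_Yh^{-1}$, Lemma~\ref{Lem:MTV} applied to $hY$ yields a highest weight
vector $v\in\Gamma$ of weight $\lambda^\infty$ satisfying~\eqref{Eq:eigen} for $Y$.

For $r=1$, both sides of~\eqref{Eq:res2} vanish. For $r\ge2$, only the identity and
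the transpositions contribute to the coefficient of $\partial^{r-2}$ in $\cD$,
which is
\[
 \sum_{i<j}\big(e_{ii}(t)e_{jj}(t)-e_{ji}(t)e_{ij}(t)\big)-\sum_j(j-1)e_{jj}'(t).
\]
After expanding, the terms involving only one point $\xi$ are constant multiples
of $(t-\xi)^{-2}$, and have no residue. Those involving two given points
$\xi\ne\eta$ add up to $(t-\xi)^{-1}(t-\eta)^{-1}$ times
\[
 \sum_{i\ne j}\big(e_{ii}^\xi e_{jj}^\eta-e_{ij}^\xi e_{ji}^\eta\big)
 =|\lambda^\xi|\,|\lambda^\eta|-\Omega_{\xi\eta},
\]
because $\sum_ie_{ii}^\xi$ acts as the scalar $|\lambda^\xi|$. Now take residues.
\end{proof}

We give $T^{N,M}$ the Hermitian inner product for which the standard product
basis is orthonormal. Let $C_{ab}:T^{N,M}\to T^{N-1,M-1}$ be the contraction of
the $a$th factor $(\C^r)^*$ with the $b$th factor $\C^r$. Its adjoint $C_{ab}^*$
inserts $\sum_iu_i\otimes u_i^*$ in these two places, where $(u_i)$ is the standard
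basis of $\C^r$ and $(u_i^*)$ its dual. From $e_{ij}u_\mu=\delta_{j\mu}u_i$ and
$e_{ji}u_\nu^*=-\delta_{j\nu}u_i^*$ we get
\[
 \sum_{i,j}e_{ij}u_\mu\otimes e_{ji}u_\nu^*=-\delta_{\mu\nu}\sum_iu_i\otimes u_i^* .
\]
Hence, acting in these two factors,
\begin{equation}\label{Eq:Omega}
 \sum_{i,j}e_{ij}\otimes e_{ji}=-C_{ab}^*C_{ab}^{}.
\end{equation}
The next lemma belongs to the classical theory of traceless tensors, see Koike
(1989). We include a proof.

\begin{Lem}\label{Lem:traceless}
Let $N,M\ge1$, and let $v\in T^{N,M}$ be a nonzero highest weight vector of weight
$\lambda$ with $C_{ab}v=0$ for all $a,b$. Then $\sum_j\max\{-\lambda_j,0\}\ge M$.
\end{Lem}

\begin{proof}
The vectors $\lambda^+\coloneqq(\max\{\lambda_j,0\})_j$ and
$\lambda^-\coloneqq(\min\{\lambda_j,0\})_j$ are nonincreasing, with sum $\lambda$. Put
$N'\coloneqq|\lambda^+|$ and $M'\coloneqq-|\lambda^-|$, and suppose that $M'<M$. As
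$\Gamma(\lambda)$ occurs in
$\Gamma(\lambda^+)\otimes\Gamma(\lambda^-)\subseteq T^{N',M'}$, complete reducibility
shows that $v$ lies in the image of an equivariant linear map
$T^{N',M'}\to T^{N,M}$.

Such a map is an invariant tensor with $N+M'$ factors $\C^r$ and $N'+M$ factors
$(\C^r)^*$. By the first fundamental theorem of invariant theory, it is a linear
combination of complete pairings of the former factors with the latter. Since
$M'<M$, each pairing joins some factor $(\C^r)^*$ of the target to a factor $\C^r$
of the target, so the image of the corresponding map lies in the image of some
$C_{ab}^*$. Hence $v=\sum_{a,b}C_{ab}^*w_{ab}$ with certain $w_{ab}$, and
$\|v\|^2=\sum_{a,b}\langle w_{ab},C_{ab}v\rangle=0$, a contradiction.
\end{proof}

We turn to the number $3k-2$. For $1\le k\le n$, let $\cL$ be the open set of those
linear maps $L:\cP_n\to\C^k$ which map $\cP_{n-1}$ onto $\C^k$. The kernel of each
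$L\in\cL$ contains monic polynomials of degree $n$. Let $\rho(L)$ be the minimum,
over these, of the largest modulus of a zero. It is attained by compactness, and
we call the polynomials attaining it \emph{minimisers}. The function $\rho$ is
semialgebraic by the Tarski--Seidenberg theorem. Hence it is differentiable, in
the real sense, on a dense open subset of $\cL$; see van den Dries (1998,
Chapter~7).

\begin{Lem}\label{Lem:radius}
If $\rho$ is differentiable at $L\in\cL$, then $L$ has just one minimiser, and this
has at most $3k-2$ different zeros.
\end{Lem}

\begin{proof}
We may assume $\rho(L)>0$. For $\tau>0$, the map
$(S_\tau p)(t)\coloneqq\tau^np(t/\tau)$ multiplies zeros by $\tau$. So
$\rho(L\circ S_\tau)=\rho(L)/\tau$, and the derivative $\dd\rho$ at $L$ is not zero.

If $p$ is a minimiser and $H:\cP_n\to\C^k$ is linear with $H(p)=0$, then
$\rho(L+\epsilon H)\le\rho(L)$ for all small real $\epsilon$, and hence
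$\dd\rho(H)=0$. Two different minimisers would be linearly independent, and every
$H$ would be the sum of a map annihilating the first and a map annihilating the
second. This would give $\dd\rho=0$. So there is just one minimiser $p$.

Let now $p=gh$ with $g$ monic of degree $s\ge1$. Let $\cG\subseteq\cP_s$ be a real
vector space containing $g$, such that all members of $\cG$ close to $g$ have all
their zeros in $\{|t|\le\rho(L)\}$. Consider the real-linear map
\[
 \Lambda:\cG\to\C^k,\qquad\Lambda(u)\coloneqq L(uh).
\]
If $\Lambda(u)=0$, then for small real $\epsilon$ the polynomial $(g+\epsilon u)h$ is a
multiple of a minimiser, and hence of $p$. So the kernel of $\Lambda$ is
$\cG\cap\C g$. If $\Lambda$ were onto, then for $\tau<1$ close to $1$ the nearby map
$u\mapsto L(S_\tau(uh))$ would have a zero $u\in\cG$ close to $g$. All zeros of
$S_\tau(uh)$ would then have modulus at most $\tau\rho(L)$, which is impossible.
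Therefore
\begin{equation}\label{Eq:dim}
 \dim_\R\cG-\dim_\R(\cG\cap\C g)\le2k-1 .
\end{equation}

First let $g$ collect the zeros of $p$ of modulus less than $\rho(L)$, if there are
any, with their multiplicities. We may take $\cG=\cP_s$, and~\eqref{Eq:dim} gives
$2s\le2k-1$, that is, $s\le k-1$.

Next let $g$ collect the zeros of $p$ of modulus $\rho(L)$, each taken once. Up to a
constant factor, $g$ arises from a real polynomial with $s$ simple real zeros by a
substitution~\eqref{Eq:Moebius} on $\cP_s$ which moves $\R\cup\{\infty\}$ to the
circle $\{|t|=\rho(L)\}$. Let $\cG$ arise in the same way from all real polynomials
in $\cP_s$. Its members close to $g$ have all their zeros on that circle,
$\dim_\R\cG=s+1$, and $\cG\cap\C g=\R g$. So~\eqref{Eq:dim} gives $s\le2k-1$.

Together these are at most $3k-2$ different zeros.
\end{proof}

\begin{Lem}\label{Lem:example}
Let $k\ge2$ and $n\ge3k-2$, and let $K$ be the set of monic polynomials of degree
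$n$ with all zeros in the closed unit disc. Then there are $k$ linear functionals
on $\cP_n$ which have a common zero $p\in K$, and such that every common zero
$p\in K$ is a polynomial with at least $3k-2$ different zeros.
\end{Lem}

\begin{proof}
Put $m\coloneqq k-1$ and $s\coloneqq n-m\ge2m+1$. Fix distinct nonzero numbers
$w_1,\ldots,w_m$ of modulus less than $\frac12$, so small that
\begin{equation}\label{Eq:small}
 \Big|\frac{\phi(w_j)}{\phi(0)}-1\Big|\le\frac14
\end{equation}
whenever $\phi$ is a quotient of two monic polynomials of degree $s$ with all zeros
in $\{\frac12\le|t|\le1\}$.

\smallskip\emph{Step 1: The zeros on the circle.}
Let $\mathcal U$ be the set of monic polynomials of degree $s$ with all zeros on the
unit circle $\mathbb T$, and put
\[
 \Theta(G)\coloneqq\big(G(0),G(w_1),\ldots,G(w_m)\big)\in\mathbb T\times\C^m
 \quad\text{for }G\in\mathcal U .
\]
Given $\zeta\in\mathbb T$ and $c\in\C^m$, let $q\in\cP_{2m}$ satisfy $q(0)=0$,
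$q(w_j)=c_j$ and $q(1/\bar w_j)=0$ for all $j$. Then
\[
 G(t)\coloneqq t^s+\zeta+q(t)+\zeta\,t^s\,\overline{q(1/\bar t\,)}
\]
is monic of degree $s$, with $G(0)=\zeta$ and $G(w_j)=w_j^s+\zeta+c_j$. Its zeros are
symmetric with respect to $\mathbb T$. For small $c$ they are close to the simple
zeros of $t^s+\zeta$, and hence lie on $\mathbb T$. So $\Theta(\mathcal U)$ has
positive measure in the $(2m+1)$-dimensional manifold $\mathbb T\times\C^m$. The
$G\in\mathcal U$ with at most $2m$ different zeros contribute only finitely many
smooth images of $\mathbb T^{2m}$, which form a null set. So we can fix
$G_*\in\mathcal U$ such that every $G\in\mathcal U$ with $\Theta(G)=\Theta(G_*)$ has at
least $2m+1$ different zeros.

\smallskip\emph{Step 2: The functionals.}
Let $g_*\coloneqq\prod_j(t-w_j)$ and $p_*\coloneqq G_*g_*\in K$. For $p\in\cP_n$ write
$R\coloneqq p/p_*$, and define linear functionals by
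\[
 \alpha_j(p)\coloneqq\frac{\Res_{w_j}R}{w_j},\qquad
 \beta_j(p)\coloneqq R(1/\bar w_j)-R(\infty).
\]
For $\epsilon>0$, consider the $k$ linear equations
\begin{equation}\label{Eq:constraints}
 \alpha_j(p)+\epsilon\beta_j(p)=0\ \text{ for }j=1,\ldots,m,\qquad
 R(0)-R(\infty)+\sum_{j=1}^m\alpha_j(p)=0 .
\end{equation}
They hold for $p=p_*$. We show that, for small $\epsilon$, every solution $p\in K$ has
the form $Gg_*$ with $G\in\mathcal U$ and $\Theta(G)=\Theta(G_*)$. It then has at
least $(2m+1)+m=3k-2$ different zeros.

\smallskip\emph{Step 3: The solutions.}
All estimates below refer to $\epsilon\to0$, and are uniform over the solutions
$p\in K$. The $\beta_j$ are bounded on $K$, so $p(w_j)=O(\epsilon)$, and $p$ has a zero
at a distance $O(\epsilon^{1/n})$ from each $w_j$. Let $g$ be the monic polynomial
with these $m$ zeros, and put $G\coloneqq p/g$ and $\phi\coloneqq G/G_*$. Then
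\[
 R=\phi\,\frac g{g_*},\qquad
 \frac g{g_*}=1+\sum_{j=1}^m\frac{\theta_jw_j}{t-w_j}\quad\text{with }\theta_j\to0,
\]
and~\eqref{Eq:constraints} becomes
\begin{equation}\label{Eq:theta}
 \theta_j\phi(w_j)=-\epsilon\beta_j(p),\qquad
 \phi(0)-1=-\sum_{j=1}^m\theta_j\big(\phi(w_j)-\phi(0)\big).
\end{equation}
The values of $\phi$ at $0$, $w_j$ and $1/\bar w_j$ are bounded, so $\phi(0)\to1$.
Every zero $y$ of $G$ satisfies
\begin{equation}\label{Eq:modulus}
 |\phi(0)|=|G(0)|\le|y|\le1 .
\end{equation}
For small $\epsilon$ we may hence apply~\eqref{Eq:small}, and get
$|\phi(w_j)-1|\le\frac12$ and thus $\re(1/\phi(w_j))\ge\frac23$.

Put $B\coloneqq\max_j|\beta_j(p)|$. By~\eqref{Eq:theta} we have $\theta_j=O(\epsilon B)$
and $\phi(0)=1+O(\epsilon B)$. By~\eqref{Eq:modulus} then $\bar y=1/y+O(\epsilon B)$ for
each zero $y$ of $G$. With $y$ and $y_*$ running over the zeros of $G$ and $G_*$, it
follows that
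\[
 \overline{\phi(1/\bar w_j)}=\frac{\prod(1-\bar yw_j)}{\prod(1-w_j/y_*)}
 =\frac{\prod(1-w_j/y)}{\prod(1-w_j/y_*)}+O(\epsilon B)
 =\frac{\phi(w_j)}{\phi(0)}+O(\epsilon B).
\]
Since $\beta_j(p)=\phi(1/\bar w_j)-1+O(\epsilon B)$, this yields
\begin{equation}\label{Eq:reflect}
 \phi(w_j)-\phi(0)=\overline{\beta_j(p)}+O(\epsilon B).
\end{equation}
Inserting~\eqref{Eq:reflect} into~\eqref{Eq:theta}, and using $|\phi(0)|\le1$, we obtain
\[
 0\ge\re\phi(0)-1
 =\epsilon\sum_{j=1}^m|\beta_j(p)|^2\,\re\frac1{\phi(w_j)}+O(\epsilon^2B^2)
 \ge\Big(\frac23-O(\epsilon)\Big)\epsilon B^2 .
\]
So $B=0$ if $\epsilon$ is small. Then all $\theta_j$ vanish, so that $g=g_*$ and
$\phi(0)=1$. Now $G\in\mathcal U$ by~\eqref{Eq:modulus}, and $\Theta(G)=\Theta(G_*)$
by~\eqref{Eq:reflect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Wronski}]
(a) Let $x_1,\ldots,x_M$ and $z_1,\ldots,z_N$ be the finite zeros of $W_U$ and $W_V$,
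with multiplicities. We assume that the two convex hulls are disjoint, and have to
find $d$ with $U\subseteq\cP_d\subseteq V$. By~\eqref{Eq:order}, a space of polynomials
with a constant Wronskian equals some $\cP_d$. So we may assume $M,N\ge1$, and then
$U\ne V$. Let $Y$, $r$ and $X$ be as in Lemma~\ref{Lem:quotient}, put
$\lambda^\xi\coloneqq\lambda^\xi(Y)$, and let $\Xi$ be the set of all $x_a$ and $z_b$.

If $\xi\in\C$ and $W_U(\xi)\ne0$, then $O_\xi(U)$ is an initial segment of $\N_0$, and
the second count in~\eqref{Eq:weight} is zero. Similarly, the first count is zero if
$W_V(\xi)\ne0$. Using also $W_Y=W_V/W_U$, we get for $\xi\in\C$:
\begin{itemize}
\item if $\xi\notin\Xi$, then $\lambda^\xi=0$;
\item if $\xi$ is a $\nu$-fold zero of $W_V$, then all $\lambda^\xi_j\ge0$, and
 $|\lambda^\xi|=\nu$;
\item if $\xi$ is a $\nu$-fold zero of $W_U$, then all $\lambda^\xi_j\le0$, and
 $|\lambda^\xi|=-\nu$.
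\end{itemize}
So $\Gamma=\bigotimes_{\xi\in\Xi}\Gamma(\lambda^\xi)$ embeds factor by factor into
$T^{N,M}$, with one factor $\C^r$ for each index $b$ and one factor $(\C^r)^*$ for each
index $a$. For $\xi\in X$ and $\eta\in\Xi\setminus X$, formula~\eqref{Eq:Omega} gives
\[
 |\lambda^\xi|\,|\lambda^\eta|-\Omega_{\xi\eta}
 =\sum_{a\,:\,x_a=\xi}\ \sum_{b\,:\,z_b=\eta}\big(C_{ab}^*C_{ab}^{}-1\big)
 \quad\text{on }\Gamma .
\]

Let $v$ be the vector from Lemma~\ref{Lem:Gaudin}, and sum~\eqref{Eq:res2} over
$\xi\in X$. The terms with $\eta\in X$ cancel in pairs, since
$\Omega_{\xi\eta}=\Omega_{\eta\xi}$. Hence
\[
 \Big(\sum_{\xi\in X}\Res_\xi a_2(Y)\Big)v
 =\sum_{a,b}\frac{C_{ab}^*C_{ab}^{}-1}{x_a-z_b}\,v .
\]
We compare this with~\eqref{Eq:res1} and take the inner product with $v$, to obtain
\begin{equation}\label{Eq:equilibrium}
 \sum_{a,b}\frac{\|C_{ab}v\|^2}{x_a-z_b}=0 .
\end{equation}
As the convex hulls are disjoint, all differences $x_a-z_b$ lie in one open
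half-plane with $0$ on its boundary, and the same is then true of their
reciprocals. So~\eqref{Eq:equilibrium} forces $C_{ab}v=0$ for all $a,b$.

Lemma~\ref{Lem:traceless} and~\eqref{Eq:weight} for $\xi=\infty$ now yield
\[
 M\le\sum_{j=1}^r\max\{-\lambda_j^\infty,0\}
 \le\#\{(i,o):i\in O_\infty(V)\setminus O_\infty(U),\ o\in O_\infty(U),\ i<o\}.
\]
On the other hand, by~\eqref{Eq:order},
\[
 M=\deg W_U=\#\{(i,o):i\in\N_0\setminus O_\infty(U),\ o\in O_\infty(U),\ i<o\}.
\]
Hence no $i\in\N_0\setminus O_\infty(V)$ is smaller than $d\coloneqq\max O_\infty(U)$.
So $V$ contains polynomials of each of the degrees $0,\ldots,d$, and we have
$U\subseteq\cP_d\subseteq V$.

\smallskip
(b) Suppose that a circular region contains one of the finite sets $Z(U)$, $Z(V)$
and misses the other. After shrinking or enlarging it slightly, its boundary
misses both sets. After a substitution~\eqref{Eq:Moebius}, this boundary is a line
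together with $\infty$. Then the two sets lie in $\C$ and have disjoint convex
hulls, so that $U\subseteq\cP_d\subseteq V$ for some $d$, by (a). Since
$\infty\notin Z(U)$, the space $U$ contains a polynomial of degree $n$. Hence $d\ge n$,
contradicting $V\subsetneq\cP_n$.

\smallskip
(c) The bilinear form~\eqref{Eq:apolar} is nondegenerate. So the orthogonal
complement $V$ of $U'$ satisfies $U\subseteq V\subsetneq\cP_n$, and by (b) it is enough
to show $Z(V)=Z(U')$. Let $k\coloneqq\dim U'$ and $\xi\in\Ch$, and let $F_j$ be the space
of the $p\in\cP_n$ vanishing at $\xi$ with multiplicity at least $j$. Then
$\dim F_j=n+1-j$, and~\eqref{Eq:apolar} shows that $F_{n+1-j}$ is the orthogonal
complement of $F_j$. Hence
\[
 U'\cap F_k\ne\{0\}\iff U'+F_k\ne\cP_n\iff V\cap F_{n+1-k}\ne\{0\},
\]
and the claim follows from~\eqref{Eq:Z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:GWS}]
Let $L_j$ be the functional corresponding to $f_j$, put $L\coloneqq(L_1,\ldots,L_k)$,
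and let $x\in A^n$ be a common zero.

\smallskip
(a) The kernel of $L$ contains $U\coloneqq\spn(\pi_x)$ and has dimension at least
$n+1-k$. Choose $V$ of dimension $n+1-k$ between $U$ and this kernel. Since
$Z(U)=\{x_1,\ldots,x_n\}\subseteq A$, Theorem~\ref{Thm:Wronski}(b) yields a point
$z\in A\cap Z(V)$. By~\eqref{Eq:Z}, some nonzero $p\in V$ has a zero of multiplicity at
least $n-k+1$ at $z$. The $n$ zeros of $p$, suitably ordered, form the required $y$.

For the equivalence, let $q_j(z)\coloneqq f_j(z,\ldots,z)=L_j((t-z)^n)$ for $z\in\C$. Then
\[
 q_j^{(i)}(z)=(-1)^i\frac{n!}{(n-i)!}\,L_j\big((t-z)^{n-i}\big).
\]
So $W(q_1,\ldots,q_k)(z)=0$ holds if and only if $L$ annihilates a nonzero linear
combination of $(t-z)^n,\ldots,(t-z)^{n-k+1}$. This says that some common zero has
$n-k+1$ coordinates equal to $z$.

\smallskip
(b) The $x_i$ lie in a closed circular region contained in $A$. So
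by~\eqref{Eq:Moebius} we may assume that $A$ is the closed unit disc. Since
$\cP_n=\C\pi_x\oplus\cP_{n-1}$ and $k\le n$, there are maps $L'\in\cL$ arbitrarily close
to $L$ with $L'(\pi_x)=0$. Every map close enough to such an $L'$ annihilates a monic
polynomial of degree $n$ close to $\pi_x$. Hence there is a sequence
$L^{(\nu)}\to L$ of points of differentiability of $\rho$ with
$\limsup\rho(L^{(\nu)})\le1$. By Lemma~\ref{Lem:radius}, their minimisers have at most
$3k-2$ different zeros. Along a subsequence, the vectors of these zeros converge to
some $y\in A^n$. Then $L(\pi_y)=0$ and $\#\{y_1,\ldots,y_n\}\le3k-2$.

\smallskip
(c) We may assume $k\ge2$. Take distinct finite points $w_1,\ldots,w_k\in A$, and put
$f_j(y)\coloneqq\prod_i(w_j-y_i)$. The common zeros are the $y\in\Ch^n$ having each
$w_j$ among their coordinates. Some of these lie in $A^n$, and none has $n-k+2$
equal coordinates.

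For closed $A$, the optimality of $3k-2$ follows from Lemma~\ref{Lem:example}
and~\eqref{Eq:Moebius}. In the example of that lemma, the common zeros with at most
$3k-3$ different coordinates form a compact subset of $\Ch^n$ which misses the
closed unit polydisc. It hence also misses a slightly larger open polydisc, and
this settles the case of open $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:BC}]
The functions $y\mapsto\BC_y\,g_j-\BC_x\,g_j$ on $[0,1]^n$ are symmetric and
multiaffine, and vanish at $x$. Their polynomial extensions to $\C^n$ restrict on
the diagonal to the stated polynomials. Apply Theorem~\ref{Thm:GWS}(a) to the
stated disc.
\end{proof}

\section*{References}
{\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{.3ex}}

\item \textsc{Borcea, J.} and \textsc{Br\"and\'en, P.} (2009). The Lee--Yang and
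P\'olya--Schur programs. II. Theory of stable polynomials and applications.
\emph{Comm. Pure Appl. Math.} \textbf{62}, 1595--1631. arXiv:0809.3087.

\item \textsc{Borcea, J.}, \textsc{Br\"and\'en, P.} and \textsc{Liggett, T.M.} (2009).
Negative dependence and the geometry of polynomials.
\emph{J. Amer. Math. Soc.} \textbf{22}, 521--567.

\item \textsc{Debus, S.}, \textsc{Riener, C.} and \textsc{Schabert, R.} (2024).
Slices of stable polynomials and connections to the Grace--Walsh--Szeg\H{o} theorem.
arXiv:2402.05905.

\item \textsc{van den Dries, L.} (1998). \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press.

\item \textsc{Eaton, J.}, \textsc{Grundel, S.}, \textsc{G\"urb\"uzbalaban, M.} and
\textsc{Overton, M.L.} (2017). Polynomial root radius optimization with affine
constraints. \emph{Math. Program.} \textbf{165}, 509--528.

\item \textsc{Goodman, R.} and \textsc{Wallach, N.R.} (2009).
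\emph{Symmetry, Representations, and Invariants}. Springer.

\item \textsc{Grace, J.H.} (1902). The zeros of a polynomial.
\emph{Proc. Cambridge Philos. Soc.} \textbf{11}, 352--357.

\item \textsc{Hoeffding, W.} (1956). On the distribution of the number of successes in
independent trials. \emph{Ann. Math. Statist.} \textbf{27}, 713--721.

\item \textsc{Karp, S.N.} and \textsc{Purbhoo, K.} (2023). Universal Pl\"ucker
coordinates for the Wronski problem and positivity in real Schubert calculus.
arXiv:2309.04645.

\item \textsc{Koike, K.} (1989). On the decomposition of tensor products of the
representations of the classical groups: by means of the universal characters.
\emph{Adv. Math.} \textbf{74}, 57--86.

\item \textsc{Mattner, L.} (2022). Extreme expectations of Bernoulli convolutions given
their first few moments are attained at shifted convolutions of as few binomials.
arXiv preprint, April 2022.

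\item \textsc{Mukhin, E.}, \textsc{Tarasov, V.} and \textsc{Varchenko, A.} (2009a).
The B.~and M.~Shapiro conjecture in real algebraic geometry and the Bethe ansatz.
\emph{Ann. of Math.} \textbf{170}, 863--881.

\item \textsc{Mukhin, E.}, \textsc{Tarasov, V.} and \textsc{Varchenko, A.} (2009b).
Schubert calculus and representations of the general linear group.
\emph{J. Amer. Math. Soc.} \textbf{22}, 909--940.

\item \textsc{Rahman, Q.I.} and \textsc{Schmeisser, G.} (2002).
\emph{Analytic Theory of Polynomials}. Oxford University Press.

\item \textsc{Riener, C.} (2012). On the degree and half-degree principle for symmetric
polynomials. \emph{J. Pure Appl. Algebra} \textbf{216}, 850--856.

\item \textsc{Szeg\H{o}, G.} (1922). Bemerkungen zu einem Satz von J.H.~Grace \"uber die
Wurzeln algebraischer Gleichungen. \emph{Math. Z.} \textbf{13}, 28--55.

\item \textsc{Walsh, J.L.} (1922). On the location of the roots of certain types of
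polynomials. \emph{Trans. Amer. Math. Soc.} \textbf{24}, 163--180.
\end{list}}
\end{document}
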